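\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The value of looking ahead in wait-and-see polling models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a polling model with $N\ge2$ stations, cyclic exhaustive service, Poisson arrivals, message lengths with an exponential moment, and deterministic switchover times with a large sum $r$. The server may wait at an empty station. It knows all queues and the arrivals of the next $w$ time units. We ask how much lower its length-weighted mean delay can be than under the best fixed wait-and-see credits of Aurzada, Beck and Scheutzow. For fixed traffic parameters, we determine this gain up to multiplicative and additive constants, uniformly in $w\in[0,\infty]$. For $w=0$ it is bounded. For $w=\infty$ it has order $(\log r)^{3/2}$ or $r^{1/3}\log r$, according to an explicit inequality for the loads. If positive fixed credits are useful and $r^{2/3}\ll w\ll r$, the gain is asymptotic to an explicit multiple of $r^{1/3}$. In that case we give a strategy that attains it asymptotically and looks ahead only at the station where the server is.
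\end{abstract}

\section{Introduction and main results}
\subsection{Introduction}
In a polling model, several stations share one server, which loses a switchover time whenever it moves. It can therefore pay to stay at a station that has run empty. Aurzada, Beck and Scheutzow \cite{ABS} computed the mean delay when the server has a fixed \emph{credit} of idle time for each station. At the end of their paper they raise two further situations. In the first, the server knows the state of all queues. In the second, it sees the near future of the traffic at its present station. Neither is covered by their lower bound on the delay.

We treat both situations, and all longer forecasts, for large deterministic switchover times. Our contributions are
\begin{itemize}
\item to show that knowledge of all queues improves on fixed credits by at most a constant, although the delay grows linearly in the switchover times,
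\item to find the order of the improvement for every length of the forecast and every number of stations, and
\item to find its exact asymptotics, with a strategy attaining them, for a range of forecasts much shorter than a cycle, in the case where positive credits are useful.
\end{itemize}
The inequality for the loads which decides whether fixed credits are useful turns out to separate a polynomial value of forecasts from a polylogarithmic one. The logarithms arise because choosing credits in hindsight amounts to choosing a curve in a planar random field, as in the theory of random matchings.

Section~\ref{s:model} defines the model, Section~\ref{s:main} states the results, and Section~\ref{s:rel} discusses earlier work. Section~\ref{s:fund} gives a pathwise expansion of the workload. We bound the delay of all strategies from below in Section~\ref{s:lower} and construct matching strategies in Section~\ref{s:strat}. The exact constant is derived in Section~\ref{s:sharp}. Section~\ref{s:out} lists what remains open.

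\subsection{The model}\label{s:model}
There are $N\ge2$ stations with independent inputs. Messages reach station $i$ in a Poisson process of rate $\lambda_i>0$. Their lengths are positive, i.i.d.\ and independent of the arrival times, with moments $b_i$, $b_i^{(2)}$ and some finite exponential moment. Put
\[
\rho_i=\lambda_ib_i,\qquad \sigma_i^2=\lambda_ib_i^{(2)},\qquad \beta_i=\frac{\rho_i}{1-\rho_i},\qquad \rho=\sum_i\rho_i .
\]
We assume $\rho<1$ and rotate the labels so that $\rho_1=\max_i\rho_i$. Let $X_i(t)$ be the work arriving at station $i$ in $(0,t]$, and let $M_i(t)=X_i(t)-\rho_it$. Increments are written $X_i(t,t']$ and $M_i(t,t']$. The switchover \emph{to} station $i$ takes a deterministic time $r_i\ge0$, and $r=\sum_ir_i$.

At time $0$ the system is empty and the server leaves station $N$. It visits the stations cyclically. We number the visits $m=1,2,\dots$ and extend station quantities periodically, so that $\rho_m$, $X_m$, $r_m$ refer to the station of visit $m$. The server works (FCFS) whenever its present station is non-empty, and it leaves only empty stations.

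A \emph{strategy} is a sequence of finite random credits $T_m\ge0$. Visit $m$ ends at the first time $d_m$ at which the station is empty and the server has been idle there for a total time $T_m$ during this visit. Every cyclic exhaustive schedule has this form. We set $d_m=0$ for $m\le0$.

Let $\mathcal F_t$ be generated by all inputs up to time $t$ and by any independent randomisation. A strategy has \emph{window} $w<\infty$ if every $d_m+w$ is a stopping time. Thus $w=0$ allows full knowledge of the past and present of all queues. For $w=\infty$ there is no restriction.

With $V(t)$ the total workload, the delay of a strategy is
\[
\bar D=\frac1\rho\Big(\E\bar V-\frac12\sum_i\sigma_i^2\Big),\qquad \bar V=\limsup_{t\to\infty}\frac1t\int_0^tV(y)\,dy .
\]
In steady state this is the mean queueing delay when each message is weighted by its length. It equals the intensity weighted delay of \cite{ABS} if the strategy does not use the lengths of unserved messages.

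\subsection{Main results}\label{s:main}
For fixed credits $T=(T_1,\dots,T_N)$, the mean cycle time and the mean absence from station $i$ are
\[
P(T)=\frac{r+\sum_iT_i}{1-\rho},\qquad I_i(T)=(1-\rho_i)P(T)-T_i .
\]
For deterministic switchover times, Theorem~1 of \cite{ABS} can be rearranged to
\[
\bar D=\frac{\sum_i\sigma_i^2}{2(1-\rho)}+\frac{v(T)}\rho,\qquad v(T)=\frac{\sum_i\beta_iI_i(T)^2}{2P(T)} .
\]
The function $v$ is convex, tends to infinity with $T$, and is homogeneous of degree one in $(r,T)$. Fix a minimiser $T^*$ proportional to $r$. Write $v^*$, $\bar D^*$, $P$, $I_i^*$ for the corresponding values, and put $L_i=I_i^*/(1-\rho_i)$. We study the \emph{gain}
\[
\Gamma(w)=\bar D^*-\inf\{\bar D:\text{ the strategy has window }w\}.
\]
Differentiation gives $\partial v/\partial T_i(0)=\rho_c-\rho_i$, where
\[
\rho_c=\frac{\sum_j\rho_j(1-\rho_j)}{2(1-\rho)} .
\]
We call the model \emph{balanced} if $\rho_1<\rho_c$ and \emph{unbalanced} if $\rho_1\ge\rho_c$. Positive fixed credits are useful exactly if $\rho_1>\rho_c$. For $N=2$ this is the criterion of \cite[Theorem~4]{ABS}.

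\begin{thm}\label{t:main}
Let $\Lambda=\log(2+\min\{w/r,r\})$. In a balanced model put $\Phi=\Lambda^{3/2}$. In an unbalanced model put
\[
\Phi=\begin{cases}\min\Big\{w,\sqrt{w\log(er^{2/3}/w)}\Big\},&0\le w\le r^{2/3},\\[2mm] r^{1/3}\Lambda,&r^{2/3}<w\le\infty,\end{cases}
\]
with $\Phi=0$ at $w=0$. There are $c,C>0$, depending only on the arrival rates and the length distributions, such that for all $r\ge C$ and all $w\in[0,\infty]$,
\[
c\,\Phi-C\le\Gamma(w)\le C\,\Phi+C .
\]
\end{thm}

\begin{cor}
As $r\to\infty$ with fixed traffic parameters, $\Gamma(0)=O(1)$ and
\[
\Gamma(\infty)\asymp\begin{cases}(\log r)^{3/2},&\rho_1<\rho_c,\\ r^{1/3}\log r,&\rho_1\ge\rho_c.\end{cases}
\]
For each fixed $\gamma>0$, the gain $\Gamma(r^{1+\gamma})$ has the same order as $\Gamma(\infty)$.
\end{cor}

Since $\bar D^*\asymp r$, fixed credits are optimal to first order even against a server that knows the whole future.

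In an unbalanced model, $\Phi$ has order $r^{1/3}$ for all windows between $r^{2/3}$ and $r$. To describe this range precisely, let $q_j(z)=1-\rho_j+\rho_jz$ and $q=q_2\cdots q_N$. On the unit circle define
\begin{equation}\label{e:S}
S(z)=\frac{1-|q(z)|^2+\beta_1|1-q(z)|^2}{2\,|1-z|^2\,|q(z)|^2},\qquad a=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log S(e^{it})\,dt\Big).
\end{equation}
We show in Section~\ref{s:sharp} that $S$ extends to a positive continuous function. By the Fej\'er--Riesz theorem, $S=a|\theta|^2$ for a real rational function $\theta$ with $\theta(0)=1$ and no zeros or poles in the closed unit disc. Put
\begin{equation}\label{e:phi}
f(z)=\frac{q_1(z)q(z)-z}{(1-z)q(z)},\qquad \frac{f(z)}{\theta(z)}=\sum_{l\ge0}\varphi_lz^l .
\end{equation}
Note that $\varphi_0=1-\rho_1$.

\paragraph{The parabola rule.} This strategy has a parameter $h\ll r$ and window $2h$. It waits only at station~1, where it acts as follows in cycle $k$.
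\begin{enumerate}
\item Spend the credit $T_1^*-(1-\rho_1)h+\sum_{l=1}^{k-1}\varphi_lx_{k-l}$. Denote the time at which it is used up by $\alpha_k-h$.
\item Look at the next $2h$ time units of input to station~1. Let $x_k$ be the smallest maximiser over $|x|\le h$ of $L_1(M_1(\alpha_k+x)-M_1(\alpha_k))-ax^2$.
\item Spend the further credit $(1-\rho_1)(h+x_k)$ and leave.
\end{enumerate}

\begin{thm}\label{t:sharp}
Assume $\rho_1>\rho_c$. Let $r\to\infty$ with fixed traffic parameters, $w/r^{2/3}\to\infty$ and $w/r\to0$. Then
\begin{equation}\label{e:sharp}
\Gamma(w)\sim\frac{\chi\,(\sigma_1L_1)^{4/3}}{\rho\,P\,a^{1/3}},\qquad \chi=\E\max_{x\in\mathbb R}\big(B(x)-x^2\big),
\end{equation}
where $B$ is a two-sided standard Brownian motion and
\begin{equation}\label{e:PL}
P=r\sqrt{\frac{\beta_1}{\beta_1(\rho-\rho_1)^2+\sum_{j\ge2}\rho_j(1-\rho_j)}},\qquad L_1=\frac{r+(\rho-\rho_1)P}{1-\rho_1}.
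\end{equation}
For the parabola rule with $h=Kr^{2/3}$, the ratio of $\bar D^*-\bar D$ to $\Gamma(w)$ tends to $1$ as first $r\to\infty$ and then $K\to\infty$.
\end{thm}

Here $\chi\approx0.79$, see \cite{JLM}. For two stations, $a=\beta_2(1+\beta_1\beta_2)/2$.

\begin{rem}
The exponents can be guessed as follows. A server that may move a departure by about $s$ can catch an excess of about $\sqrt s$ units of work, which would otherwise wait for a time of order $r$. Coordinating such moves over $\Lambda$ scales raises the saving per cycle to $r\sqrt s\,\Lambda^{3/4}$. The price is of order $s^2$ in an unbalanced model and of order $rs$ in a balanced one. Optimising over $s$ and dividing by $r$ gives $r^{1/3}\Lambda$ and $\Lambda^{3/2}$.
\end{rem}

\subsection{Related work}\label{s:rel}
Waiting at empty stations was analysed by Pek\"oz \cite{Pe}, by Boxma, Schlegel and Yechiali \cite{BSY}, in \cite{ABS}, and by Aurzada and Schwinn \cite{AS}. Their strategies use neither remote queues nor future arrivals. Liu, Nain and Towsley \cite{LNT} prove structural properties of optimal polling policies.

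Lower bounds for systems with setups are given by Bertsimas and Ni\~no-Mora \cite{BN} and by Lan and Olsen \cite{LO}. The fluid bound of \cite{LO} allows other visit orders and is proved for local or static scheduling. Our case $w=0$ is close to it in spirit. Hu, Dong and Perry \cite{HDP} prove first-order optimality results for large switchover times and more general costs. These papers do not treat forecasts, and the gains studied here vanish on the fluid scale.

Lookahead windows have been studied for admission control by Spencer, Sudan and Xu \cite{SSX} and for a single batch server by Christou et al.\ \cite{Ch}. Bayraktar and Zhou \cite{BZ} and Ernst, Rogers and Zhou \cite{ERZ} consider one stopping decision with foresight. Our term $\sqrt{w\log(er^{2/3}/w)}$ corresponds to the L\'evy modulus found in \cite{BZ}.

The power $3/4$ of a logarithm comes from the matching theorems of Leighton and Shor \cite{LS} and of Rhee and Talagrand \cite{RT}. We borrow two ideas from this area. The first is chaining by means of Talagrand's ellipsoid theorem \cite{Ta}. The second is the construction of a good curve by adding triangles scale by scale, see also Ding and Wirth \cite{DW}. Otto, Palmieri and Wagner \cite{OPW} find the logarithmic energy density of an elastic curve in a Brownian potential, which is an idealised form of our unbalanced case. In the polling model, the departure times themselves depend on the noise, and the window restricts the available scales. The factorisation $S=a|\theta|^2$ is the classical one of linear prediction.

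\section{The fundamental relations}\label{s:fund}
Throughout, $r$ is large, and $c,C$ are positive constants independent of the switchover times, the window and the strategy. We consider the first $n=\nu N$ visits, and norms $\|\cdot\|_p$ refer to these. \emph{Eventually} means almost surely for all large $n$, with $r$ fixed. The notation $o(n)$ and $o(d_n)$ refers to the same limit. Fix $\eps>0$ with $N\eps\le(1-\rho)/2$. A non-negative sequence $t=(t_m)_{m\ge1}$ is \emph{spaced} if $t_{m+N}\ge t_m+r/2$ for all $m$. Sequences are extended by $0$ to $m\le0$.

\paragraph{Departure times.} Define
\[
u_m(t)=t_m-\sum_{k=0}^{N-1}X_{m-k}(t_{m-k}).
\]
Each station is empty when the server leaves it. Hence $u_m(d)$ is the time not spent working up to $d_m$:
\begin{equation}\label{e:bal}
u_m(d)=\sum_{k=1}^m(r_k+T_k).
\end{equation}
By the strong law, eventually $d_n\le Cu_n(d)$ for all credit sequences simultaneously. Also $d_{m+N}\ge d_m+r$ and $d_n\ge\nu r$.

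\begin{lem}\label{l:comp}
Let $d,d'$ belong to two credit sequences, let $p\ge0$ be a multiple of $N$, and let $h\ge0$. If $u_{m+p}(d')\ge u_m(d)+h$ for all $m\ge1$, then $d'_{m+p}\ge d_m+h$ for all $m\ge1$.
\end{lem}
\begin{proof}
Put $g(t)=t-X_m(t)$. For $t\le d_m$, $g(t)$ is at most the time up to $d_m$ not spent serving this station, which is $g(d_m)$. The inequality is strict for $t<d_m$, since $g$ increases strictly just after $t$. By induction on $m$,
\[
g(d'_{m+p})=u_{m+p}(d')+\sum_{k=1}^{N-1}X_{m-k}(d'_{m+p-k})\ge g(d_m)+h .
\]
As $g$ grows at most at unit rate, the claim follows.
\end{proof}

We also need a contraction estimate. For non-negative sequences and $p\in\{1,2\}$,
\begin{equation}\label{e:contr}
y_m\le y'_m+\sum_{k=0}^{N-1}(\rho_{m-k}+\eps)y_{m-k}\ \text{ for all }m\quad\Longrightarrow\quad\|y\|_p\le C\|y'\|_p .
\end{equation}
Indeed, by Jensen's inequality the sum defines an operator of norm at most $\rho+N\eps<1$ on $\ell^p$ with weights $\rho_m+\eps$.

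\paragraph{Fluctuations of the input.} Put
\begin{gather*}
\xi_i(t)=\sup_{y\ge0}\big(|M_i(t,t+y]|-\eps(y-2P)^+\big),\\
\eta_i(t)=\sup_{y\ge0}\big(M_i(t,t+y]-\eps y\big),\qquad Y_n(t)=\sum_{m=1}^n\eta_m(t_m).
\end{gather*}

\begin{lem}\label{l:fl}
\begin{enumerate}
\item[(a)] Almost surely, for all large $\bar t$, every spaced sequence in $[0,\bar t\,]$ satisfies $\sum_m\xi_m(t_m)^2\le C\bar t$.
\item[(b)] Fix $K,\ell\ge1$. For each $n$, take a fixed family of at most $e^{\ell n}$ spaced sequences of stopping times. Eventually, every member with $\max_{m\le n}t_m\le Knr$ satisfies $Y_n(t)\le C_K\ell n$.
\item[(c)] Any two non-negative sequences satisfy
\[
\|t-t'\|_1\le C\big(\|u(t)-u(t')\|_1+Y_n(t\wedge t')\big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
By the exponential martingale inequality, $\sup_y(|M_i(y)|-\eps y)$ has an exponential tail.

(a) The variable $\sup_{t\le r}\xi_i(t)$ is at most $2\sup_{y\le r+2P}|M_i(y)|$ plus a copy of the supremum just mentioned. By Doob's inequality its second moment is at most $Cr$. Each interval $[jr,(j+1)r)$ contains at most two $t_m$ per station. Now apply the ergodic theorem to the suprema over these intervals.

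(b) Write $\eta_i\le\eta_i'+\eta_i''$, where $\eta_i'$ is the supremum over $y\le r/2$ and $\eta_i''$ is the positive part of the supremum over $y\ge r/2$. For a fixed sequence and station, the $\eta_m'(t_m)$ are i.i.d.\ by the strong Markov property. Chernoff's bound, a union bound and the Borel--Cantelli lemma bound their sum by $C\ell n$. Further,
\[
\sup_{t\le r/4}\eta_i''(t)\le\Big(2\sup_{y\le r/2}|M_i(y)|-\eps r/4\Big)^++\eta_i(r/2),
\]
which has mean at most $C$ by Doob's inequality. As in (a), the ergodic theorem gives $\sum_m\eta_m''(t_m)\le CKn$.

(c) Use $|X_i(y)-X_i(y')|\le(\rho_i+\eps)|y-y'|+\eta_i(y\wedge y')$ in the definition of $u$, and apply \eqref{e:contr}.
\end{proof}

\paragraph{The noise term.} The benefit of a forecast will enter through
\[
Z_i(t)=\int_0^{L_i}M_i(t,t+y]\,dy,\qquad F_n(t)=\sum_{m=1}^nZ_m(t_m).
\]
Note that $r<I_i^*\le L_i\le P\le Cr$. For $t\le t'$,
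\begin{equation}\label{e:loc}
Z_i(t')-Z_i(t)=-L_iM_i(t,t']+\int_t^{t'}M_i(y,y+L_i]\,dy\ \ge\ -L_iX_i(t,t'].
\end{equation}
If $t,t'\in[t_0,t_0+r]$, the integrand is at most $2\xi_i(t_0)$ in absolute value. Moreover,
\[
Z_i(t)=\int\psi_i(y-t)\,dM_i(y),\qquad\psi_i(y)=(L_i-y)1_{\{0<y\le L_i\}}.
\]

\begin{lem}\label{l:mart}
For spaced sequences $t,t'$ of stopping times and $\Delta,\ell>0$,
\begin{gather*}
\Prob\big(|F_n(t)-F_n(t')|>Cr(\sqrt{\Delta\ell}+\ell),\ \|t-t'\|_1\le\Delta\big)\le2e^{-\ell},\\
\Prob\big(|F_n(t)|>Cr(\sqrt{rn\ell}+\ell)\big)\le2e^{-\ell}.
\end{gather*}
In particular, $F_n(t)=o(n)$ almost surely.
\end{lem}
\begin{proof}
The difference equals $\sum_i\int\phi_i\,dM_i$ with predictable $\phi_i$. Spacing gives $|\phi_i|\le Cr$. Since $\psi_i$ has total variation $2L_i$, we have
\[
\sum_i\int\phi_i^2\le Cr\sum_i\int|\phi_i|\le Cr^2\|t-t'\|_1 .
\]
For $|\vartheta|\le c/r$, the process $\exp(\vartheta\sum_i\int_0^\cdot\phi_i\,dM_i-C\vartheta^2\sum_i\int_0^\cdot\phi_i^2)$ is a supermartingale. Taking $|\vartheta|=(c/r)\min\{1,\sqrt{\ell/\Delta}\}$ gives the first bound. For $F_n(t)$ itself, $\sum_i\int\phi_i^2\le Cr^3n$. The last claim follows with $\ell=\sqrt n$.
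\end{proof}

The $o(n)$ statement holds for each station separately, and also with $\psi_i$ restricted to $(w,L_i]$. For stations $j\ne1$ it remains true when the whole path of $X_1$ is added to $\mathcal F_0$.

\paragraph{The optimal fixed credits.} Put $B_i=\beta_iI_i^*$ and $\mu_i=P\,\partial v/\partial T_i(T^*)$. Then $\mu_i\ge0$ and $\mu_iT_i^*=0$, so Euler's identity gives $r\,\partial v/\partial r=v^*$ at $T^*$. Differentiating $P(T)v(T)$ with respect to $r$ and $T_i$ yields
\begin{equation}\label{e:kkt}
\mu_i=\frac{v^*P}r-B_i,\qquad\sum_i(1-\rho_i)B_i=v^*+(1-\rho)\frac{v^*P}r .
\end{equation}
Each $\mu_i$ is a constant multiple of $r$. In a balanced model, $T^*=0$ and $\mu_i\ge cr$ for all $i$.

In an unbalanced model, $\mu_1=0$. This is clear if $T_1^*>0$. If $T^*=0$, it follows from $0\le\mu_1=P(\rho_c-\rho_1)$. The case $T_1^*=0<T_j^*$ cannot occur, since it gives $B_1=\rho_1P>B_j$ and hence $\mu_1<\mu_j=0$.

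\paragraph{The workload.} Let $I_m=d_{m-1}+r_m-d_{m-N}$ be the absence that precedes visit $m$. Put
\[
A_m=I_m-I_m^*,\qquad Q_n=\frac12\sum_{m=1}^{n+1}\beta_mA_m^2,\qquad W_n=\sum_{m=1}^n\mu_mT_m .
\]
Call $d$ \emph{regular} if $d_{m+1}/d_m\to1$.

\begin{prop}\label{p:cost}
Let $\gamma\in(0,\frac12]$. Almost surely, the following holds for all credit sequences. If $d$ is not regular, then $\bar V=\infty$. If $d$ is regular, then
\begin{align*}
\bar V-v^*&\ge\limsup_n\frac{(1-\gamma)Q_n+W_n+F_n(d)}{d_n}-C_\gamma,\\
\bar V-v^*&\le\limsup_n\frac{(1+\gamma)Q_n+W_n+F_n(d)}{d_n}+C_\gamma .
\end{align*}
\end{prop}
\begin{proof}
The station of visit $m$ is not served during $(d_m,d_{m+1}]$. If $d_{m+1}/d_m$ stays away from $1$ along a subsequence, the strong law shows that $\int_0^{d_{m+1}}V$ is at least of order $d_{m+1}^2$ along it. So assume that $d$ is regular.

Fix a visit $m$ and put $t=d_{m-N}$. Let $t+\tau$ be the first time from $t+I_m$ on at which its station is empty. For $y\le\tau$, the workload there at time $t+y$ is $\rho_my-(y-I_m)^++M_m(t,t+y]$. Hence
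\[
(1-\rho_m)(\tau-L_m)=A_m+M_m(t,t+\tau],
\]
and the integral of this workload over $[t,t+\tau]$ is
\[
E_m=\frac{\beta_mI_m^2}2+Z_m(t)-\frac{M_m(t,t+\tau]^2}{2(1-\rho_m)}+\int_{L_m}^\tau M_m(t,t+y]\,dy .
\]
For $y\le\tau\vee L_m$ we have $|M_m(t,t+y]|\le\xi_m(t)+\eps|\tau-L_m|$. It follows that $|\tau-L_m|\le C(|A_m|+\xi_m(t))$. The last two terms of $E_m$ are therefore at most $C(\eps A_m^2+\xi_m(t)^2/\eps)$ in absolute value, with $C$ independent of $\eps$. In this proof take $\eps$ small in terms of $\gamma$. By Lemma~\ref{l:fl}(a), these errors add up over $m\le n+1$ to at most $\gamma Q_n+C_\gamma d_n$.

Next, $\beta_mI_m^2/2=\beta_mA_m^2/2+B_mI_m-B_mI_m^*/2$. The server is either absent from a station, working there, or waiting there. With regularity, the strong law and \eqref{e:bal}, this gives
\begin{gather*}
\sum_{m\le n,\ m\equiv i}(I_m+T_m)=(1-\rho_i)d_n+o(d_n),\\
\nu r+\sum_{m\le n}T_m=(1-\rho)d_n+o(d_n).
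\end{gather*}
Since $\sum_iB_iI_i^*/2=v^*P$, we obtain from \eqref{e:kkt} that
\[
\sum_{m\le n}(B_mI_m-B_mI_m^*/2)=v^*d_n+W_n+o(d_n).
\]
Single terms $I_m$ and $Z_m(d_m)$ are $o(d_m)$. Therefore
\[
\Big|\sum_{m\le n+1}E_m-v^*d_n-Q_n-W_n-F_n(d)\Big|\le\gamma Q_n+C_\gamma d_n+o(d_n).
\]
From $t+\tau$ until $d_m$, the workload of the station equals that of an M/G/1 queue with input $X_m$ and its own server. These periods add at most $C$ to the time average. By regularity, $\bar V$ may be computed along the times $d_n$, and shifting $n$ by a bounded amount has no effect.
\end{proof}

By the definitions, $\rho\Gamma(w)=v^*-\inf\E\bar V+O(1)$. It thus suffices to estimate $\bar V-v^*$.

\section{Lower bound for the delay}\label{s:lower}
In this section we prove $\Gamma(w)\le C\Phi+C$.

\paragraph{Nets.} For $s\ge1$ consider
\begin{align*}
\mathcal A(n,s)&=\Big\{x\in\mathbb Z^n:\ \sum_{m=1}^n(x_m-x_{m-N+1})^2\le ns^2\Big\},\\
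\mathcal B(n,s)&=\{x\in\mathbb Z^n:\ 0\le x_1\le\dots\le x_n\le ns\}.
\end{align*}
We use the following case of the ellipsoid theorem \cite[Section~4.1]{Ta}. The set
\[
\mathcal E=\{g\in H^1[0,1]:g(0)=g(1)=0,\ \|g'\|_{L^2}\le1\}
\]
is an ellipsoid in $L^2$ with semi-axes $1/(\pi j)$. It has partitions $\mathcal P_k$, $k\ge0$, into at most $2^{2^k}$ cells, such that
\[
\sup_{g\in\mathcal E}\sum_k\big(2^k\operatorname{diam}_{L^2}\mathcal P_k(g)\big)^2<\infty,
\]
where $\mathcal P_k(g)$ is the cell containing $g$.

\begin{lem}\label{l:net}
Let $\cK$ be a subset of $\mathcal A(n,s)$ or of $\mathcal B(n,s)$. Then $|\cK|\le(Cs)^n$. There are sets $\cK_k\subset\cK$ with $|\cK_k|\le\exp(2^{k+1})$ such that, for all $x\in\cK$, the $\ell^1$ distances $\delta_k(x)$ from $x$ to $\cK_k$ satisfy
\[
\sum_k(2^k\delta_k(x))^2\le Cn^4s^2,\qquad\delta_k(x)\le Cns\,e^{-2^k/n}\quad\text{if }2^k\ge n .
\]
\end{lem}
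\begin{proof}
We first map $x$ to some $g_x\in\mathcal E$ so that $\|x-y\|_1\le Cn^2s\|g_x-g_y\|_{L^2}$.

For $\mathcal A$, traverse each residue class modulo $N-1$ forwards and then backwards, starting and ending with the value $0$. This gives a path with $2n$ steps. Interpolate it linearly on $[0,1]$ and divide by $2ns$.

For $\mathcal B$, take the staircase from $(0,0)$ to $(1,1)$ with height $x_m/(ns)$ over $((m-1)/n,m/n)$. After rotation by $45^\circ$ and scaling by $1/\sqrt2$, it is the graph of a $1$-Lipschitz function in $\mathcal E$. The area between two of the original staircases is $\|x-y\|_1/(n^2s)$.

Choosing one point of $\cK$ for each cell of $\mathcal P_k$ that meets the image gives the first estimate.

For $0<h\le s$, the vector $\lfloor x/h\rfloor$ is determined by $n$ integer increments with absolute sum at most $2ns/h$. So it takes at most $(C_1s/h)^n$ values, and $h=1$ bounds $|\cK|$. If $h=C_1se^{-2^k/n}\le s$, add one representative of each value to $\cK_k$. Then $\delta_k\le nh$. For the remaining $k$ with $2^k\ge n$, the second estimate follows from the first.
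\end{proof}

\paragraph{Chaining.} Put
\[
\omega(\Delta,s)=\begin{cases}\sqrt{\Delta\log(es/\Delta)},&\Delta\le s,\\ \sqrt s\,\log^{3/4}(e\Delta/s),&\Delta>s.\end{cases}
\]

\begin{prop}\label{p:chain}
Fix $s,\Delta\ge1$. For each $n$, let $\cK$ be a set as in Lemma~\ref{l:net}, and let $t(x)$, $x\in\cK$, be spaced sequences of stopping times. Suppose that eventually, for all $x,y\in\cK$,
\begin{equation}\label{e:lip}
\|t(x)-t(y)\|_1\le C\big(\|x-y\|_1+n\log2s\big).
\end{equation}
Then eventually, for all $x,y\in\cK$ with $\|x-y\|_1\le n\Delta$,
\begin{align}
|F_n(t(x))-F_n(t(y))|&\le Crn\big(\omega(\Delta,s)+\log2s\big),\label{e:ch1}\\
|F_n(t(x))|&\le Crn\sqrt s\,\log^{3/4}r.\label{e:ch2}
\end{align}
\end{prop}
\begin{proof}
Let $k_0$ be minimal with $2^{k_0}\ge n\log(es/\Delta)$ if $\Delta\le s$, and with $2^{k_0}\ge ns/\Delta$ otherwise. Then $\delta_{k_0}\le Cn\Delta$. Since $|\cK|\le(Cs)^n$, there is $k_1\ge k_0$ with $2^{k_1}\le Cn\log2s$ for which we may take $\cK_k=\cK$ for all $k\ge k_1$.

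For $k_0\le k\le k_1$, apply Lemma~\ref{l:mart} with $\ell=12\cdot2^k$ to all pairs in $\cK_k\cup\cK_{k+1}$, with the distance bound \eqref{e:lip}. The exceptional probabilities add up to at most $C\exp(-2^{k_0})$, which is summable in $n$.

Join $x$ to $y$ through their nearest points in $\cK_{k_1},\dots,\cK_{k_0}$. The left side of \eqref{e:ch1} is then at most $Cr$ times
\[
\sqrt{2^{k_0}n\Delta}+\sum_{k=k_0}^{k_1}\Big(\sqrt{2^k\delta_k(x)}+\sqrt{2^k\delta_k(y)}\Big)+n\log2s .
\]
The first term is at most $Cn\,\omega(\Delta,s)$. So is the sum over $2^k\ge n$, by the exponential estimate in Lemma~\ref{l:net}. Indices with $2^k<n$ occur only if $\Delta>s$, and there are at most $C\log(e\Delta/s)$ of them. By H\"older's inequality, their contribution for $x$ is at most
\[
C\log^{3/4}(e\Delta/s)\Big(\sum_k(2^k\delta_k(x))^2\Big)^{1/4}\le Cn\,\omega(\Delta,s),
\]
and likewise for $y$. This proves \eqref{e:ch1}.

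For \eqref{e:ch2}, use the same chain with $\Delta=rs$, so that $2^{k_0}\le2n/r$. The second bound of Lemma~\ref{l:mart} gives $|F_n(t(\cdot))|\le Crn$ on $\cK_{k_0}$, eventually.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, first part]
Fix a strategy with window $w$. We show that $\bar V\ge v^*-C(1+\Phi)$ almost surely. It suffices to work on the event $\{\bar V\le v^*\}$. There, by Proposition~\ref{p:cost}, $d$ is regular and eventually
\begin{equation}\label{e:apr}
\tfrac12Q_n+W_n+F_n(d)\le Cd_n .
\end{equation}
Since $|Z_i|\le L_i\xi_i$, Lemma~\ref{l:fl}(a) gives $|F_n(d)|\le Crd_n$, and hence $Q_n\le Crd_n$. Some station is unattended at every moment, so
\[
d_n-o(d_n)\le\sum_{m\le n}I_m\le C\big(nr+\sqrt{nQ_n}\big).
\]
Therefore $d_n\le Cnr$ and $Q_n\le Cnr^2$ eventually. The parameter $s$ chosen below depends on $n$, but it is a power of two bounded by $Cr$. We thus apply Proposition~\ref{p:chain} only to finitely many deterministic values.

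\emph{First case: the balanced model.} Let $x_m=\lfloor T_1+\dots+T_m\rfloor$. Let $s\ge1$ be the smallest power of two with $x_n\le ns$. Then $W_n\ge crn(s-1)$.

For $y\in\mathcal B(n,s)$, let $t(y)$ be the departure times under the deterministic credits $y_m-y_{m-1}$. These are stopping times, and eventually they are all at most $Cnr$. Lemma~\ref{l:fl}(b) gives $Y_n(t(y))\le Cn\log2s$. Hence \eqref{e:lip} follows from Lemma~\ref{l:fl}(c) and \eqref{e:bal}.

Lemma~\ref{l:comp} gives $t(x)\le d$. By Lemma~\ref{l:fl}(c), $\|d-t(x)\|_1\le Cn\log2s$. With the inequality in \eqref{e:loc} we get
\begin{equation}\label{e:round}
F_n(d)\ge F_n(t(x))-Crn\log2s .
\end{equation}
We claim that
\begin{equation}\label{e:noise}
F_n(d)\ge-Crn\sqrt s\,\Lambda^{3/4}.
\end{equation}
For $w\ge r^2$ this follows from \eqref{e:ch2}. For $w<r^2$ we compare with a server that copies the credits $b=\lceil(w+1)/r\rceil$ cycles later. Let $p=bN$ and $y_m=x_{m-p}$. Then $y\in\mathcal B(n,s)$ and $\|x-y\|_1\le pns$. Moreover $u_{m+p}(t(y))\ge u_m(d)+br-1$, so Lemma~\ref{l:comp} gives $t_{m+p}(y)\ge d_m+w$.

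The integers $x_1,\dots,x_m$ are $\mathcal F_{d_m+w}$-measurable. Splitting according to their values shows that $t_{m+p}(y)$ is a stopping time. Hence $F_n(t(y))=o(n)$, and \eqref{e:ch1} with $\Delta=ps$ gives \eqref{e:noise}. Consequently,
\[
W_n+F_n(d)\ge rn\big(c(s-1)-C\sqrt s\,\Lambda^{3/4}\big)\ge-Crn\Lambda^{3/2}.
\]
As $d_n\ge\nu r$, Proposition~\ref{p:cost} finishes this case.

\emph{Second case: the unbalanced model.} It suffices to show that eventually
\begin{equation}\label{e:quarter}
\tfrac14Q_n+F_n(d)\ge-Crn(1+\Phi).
\end{equation}
Suppose first that $w\le\log r$, so that $\Phi\ge cw$. Split the stochastic integral $Z_m(d_m)$ at the stopping time $d_m+w$. Each early part is at least $-L_mw$, and the late parts add up to $o(n)$. This gives \eqref{e:quarter}.

For larger $w$, define the timetable
\[
d_m^*=\sum_{k=1}^m(r_k+T_k^*+\rho_kP).
\]
Then $d^*_{m+N}=d^*_m+P$, and $I^*_{m+1}=d_m^*+r_{m+1}-d^*_{m+1-N}$ for $m\ge N$. So $x_m=\lfloor d_m-d_m^*\rfloor$ satisfies $|x_m-x_{m-N+1}|\le|A_{m+1}|+1$ for $m\ge N$.

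Let $s\ge3r^{2/3}$ be the smallest power of two with $\sum_{m\le n}(x_m-x_{m-N+1})^2\le ns^2/2$. Then eventually
\begin{equation}\label{e:alt}
s<6r^{2/3}\qquad\text{or}\qquad Q_n\ge cns^2 .
\end{equation}
Now put $t_m(y)=(d_m^*+y_m)^+$. Let $\cK$ consist of the $y\in\mathcal A(n,s)$ for which $t(y)$ is spaced. Condition \eqref{e:lip} is trivial. Since $0\le d_m-t_m(x)\le1$, we have $x\in\cK$, and \eqref{e:round} holds again by \eqref{e:loc} and Lemma~\ref{l:fl}(b).

If $\log r<w\le r^{2/3}$, put $y_m=x_m+\lceil w\rceil+1$ for $m\ge1$. Eventually $y\in\cK$. The time $t_m(y)$ is a function of $d_m$ and is at least $d_m+w$, so it is a stopping time. Thus \eqref{e:ch1} gives
\[
F_n(d)\ge-Crn\big(\omega(w+2,s)+\log r\big).
\]
In this range $\log r\le C\Phi$. If $s\ge Kr^{2/3}$ for a large constant $K$, then $Crn\,\omega\le Crn\sqrt s\le Q_n/4$ by \eqref{e:alt}. Otherwise $\omega\le C\Phi$. This gives \eqref{e:quarter}.

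If $w>r^{2/3}$, we again have \eqref{e:noise}. For $w\ge r^2$ use \eqref{e:ch2}. Otherwise let $b$ be as above, $p=bN(N-1)$ and $y_m=x_{m-p}$. Telescoping in steps of $N-1$ gives $\|x-y\|_1\le bNns$. The sequence $t(y)$ is spaced: the gaps across the index $p$ are $P+x_j\ge r-1$, $1\le j\le N$, and the other gaps are also at least $r-1$. Hence $y\in\cK$. For $m>p$, $t_m(y)$ is a function of $d_{m-p}$ and is at least $d_{m-p}+w$. So $F_n(t(y))=o(n)$, and \eqref{e:ch1} gives \eqref{e:noise}. Finally, \eqref{e:alt} and
\[
\inf_{s>0}\big(cs^2-Cr\sqrt s\,\Lambda^{3/4}\big)\ge-C'r^{4/3}\Lambda
\]
yield \eqref{e:quarter}.
\end{proof}

\section{Strategies that use the window}\label{s:strat}
We now prove $\Gamma(w)\ge c\Phi-C$. We first bound the price of changing the credits. Write $P_m=d_m-d_{m-N}$.

\begin{lem}\label{l:price}
Suppose that $T_m=T_m^*$ except at station~1, and that eventually $\|T-T^*\|_2^2\le ns^2$, where $0\le s\le r$. Then $d$ is regular, and eventually
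\[
d_n\le Cnr,\qquad Q_n+\sum_{m\le n}(P_m-P)^2\le Cn(s^2+r).
\]
If also $F_n(d)\le-Grn+o(n)$ with $G\ge0$, then almost surely
\[
\bar V\le v^*-cG+C\big(1+s^2/r+\mu_1s/r\big).
\]
\end{lem}
\begin{proof}
The bound on $d_n$ follows from \eqref{e:bal}. The variables $\zeta_m=M_m(d_{m-N},d_m]$ satisfy
\begin{equation}\label{e:zeta}
|\zeta_m|\le\xi_m(d_{m-N})+\eps|P_m-P|.
\end{equation}
Subtracting \eqref{e:bal} at $m-N$ from \eqref{e:bal} at $m\ge N$ gives
\[
P_m-P=\sum_{k=m-N+1}^m\big(T_k-T_k^*+\rho_k(P_k-P)+\zeta_k\big).
\]
Now \eqref{e:contr} and Lemma~\ref{l:fl}(a) give the bound on $\sum(P_m-P)^2$, which implies regularity. The bound on $Q_n$ follows from
\[
A_m=(1-\rho_m)(P_m-P)-(T_m-T_m^*)-\zeta_m .
\]
Finally, $W_n\le\mu_1ns$, and Proposition~\ref{p:cost} applies.
\end{proof}

Taking $s=G=0$ shows that $\Gamma\ge-C$. Note also that $\Gamma$ is non-decreasing in $w$.

\paragraph{Short windows.} Let the model be unbalanced and $w\ge1$. Assume that $R=r^{2/3}/w$ exceeds a large constant $R_0$. There is $p\in(0,1)$ with $\Prob(M_1(h)\le-\rho_1\sqrt h)\ge p$ for all $h\ge1$. For large $h$ this is the central limit theorem, and for bounded $h$ it suffices that no message arrives. Put
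\[
j=\Big\lfloor\min\Big\{w,\frac{\log R}{2\log(1/p)}\Big\}\Big\rfloor\ge1 .
\]
Call a time $t$ \emph{quiet} if $M_1(t,t+w]\le-\rho_1\sqrt{jw}$. Splitting the interval into $j$ equal parts shows that this has probability at least $p^j$.

At station~1, the server first spends the credit $T_1^*$. If the present time is quiet, it leaves. Otherwise it spends a further credit $w$ and tests again. Elsewhere it uses $T^*$. The tests take place at stopping times at least $w$ apart, so their outcomes are i.i.d. Hence Lemma~\ref{l:price} applies with $s^2=Cw^2p^{-2j}\le Cw^2R$.

At station~1, the part of the integral $Z_1(d_m)$ over $(d_m,d_m+w]$ is at most $-L_1\rho_1\sqrt{jw}+w^2/2$. The remaining parts, and the terms of the other stations, add up to $o(n)$ by the remarks after Lemma~\ref{l:mart}. We may therefore take $G=c\sqrt{jw}$. Since $\mu_1=0$ and $s^2/r\le C\sqrt{w/R}$, we obtain
\[
\Gamma(w)\ge c\sqrt{jw}-C\ge c'\Phi-C .
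\]
By monotonicity, $\Gamma(w)\ge cr^{1/3}-C$ for all $w\ge r^{2/3}/R_0$. For both types of model, it remains to treat the case where $\Lambda$ exceeds a large constant.

\paragraph{A good curve.} Consider the centred compound Poisson process $H=\sum_i(L_i/r)M_i$. Its law does not depend on $r$. Let $H_1,H_2,\dots$ be independent copies.

\begin{lem}\label{l:tent}
There is an even integer $K$ with the following property. Let $J\ge1$, $b=K^{2J}$ and $s\ge4\sqrt J$. Then there is a family $\cG\ni0$ of at most $\exp(2\sqrt b)$ functions $g:\{0,\dots,b\}\to[0,\infty)$, with $g(0)=g(b)=0$ and $|g(k)-g(k-1)|\le s$, such that
\[
\Prob\Big(\max_{g\in\cG}\sum_{k=1}^bH_k(g(k))\ge cb\sqrt s\,J^{3/4}\Big)\ge\frac12 .
\]
\end{lem}
\begin{proof}
Put $\alpha=s/(4\sqrt J)\ge1$ and $\cG_0=\{0\}$. At level $j=1,\dots,J$, cut $[0,b]$ into $K^j$ equal segments. The \emph{tent} on a segment vanishes at its ends and has slopes $\alpha$ and $-\alpha$ on its two halves. Inductively, each $g\in\cG_{j-1}$ is linear on every segment of level $j$. Call a segment \emph{free} if the slope of $g$ there is at most $s/2$ in absolute value. Let $\cG_j$ consist of all functions obtained from some $g\in\cG_{j-1}$ by adding tents on a set of free segments. All slopes are at most $s$ in absolute value, and $|\cG_j|\le\exp(2K^j)$. Put $\cG=\cG_J$.

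The slope of a tent has mean zero on its segment. So the mean square slope grows by at most $\alpha^2$ per level and never exceeds $s^2/16$. By Chebyshev's inequality, at least three quarters of the segments are free.

There is $p>0$ with $\Prob(H(h)\ge\sqrt h)\ge p$ for all $h\ge1$, by the central limit theorem and because $H(1)$ is unbounded above. Fix $g\in\cG_{j-1}$. The changes of $\sum_kH_k(g(k))$ caused by the individual tents are independent copies of $H(\alpha b^2K^{-2j}/4)$. Except with probability $\exp(-cK^j)$, at least $pK^j/2$ tents on free segments each add at least $\sqrt\alpha\,bK^{-j}/2$.

For large $K$ we have $\sum_{j\ge1}\exp(2K^{j-1}-cK^j)\le1/2$. So with probability at least $1/2$ this holds for all $j$ and all $g\in\cG_{j-1}$. On that event, we can add $pb\sqrt\alpha/4$ at each of the $J$ levels.
\end{proof}

\paragraph{Long windows.} Take $J,b,s$ as in Lemma~\ref{l:tent}, with
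\begin{equation}\label{e:cond}
b^2s\le r,\qquad w\ge K_1br,
\end{equation}
where $K_1$ is a large constant. Let $d^0$ be the departure times under the fixed credits $T_1^*+s,T_2^*,\dots,T_N^*$.

The processes $(M_m(d_m^0,d_m^0+y])_{y\le r}$, $m\ge1$, are independent copies of the respective $M_m$. Indeed, the $d^0_m$ are stopping times, and the intervals of one station are disjoint. Hence the exponential martingale for any joint characteristic function has a deterministic total compensator. We may thus use
\[
H_k(y)=\sum_{m=(k-1)N+1}^{kN}\frac{L_m}r\,M_m(d_m^0,d_m^0+y],\qquad0\le y\le r .
\]
Group the cycles into blocks of $b$. Call the block of visits $m_0+1,\dots,m_0+bN$ \emph{visible} if $d^0_{m_0+bN}+r\le d^0_{m_0}+w$. In a visible block choose a maximiser $g$ from Lemma~\ref{l:tent}, and in any other block choose $g=0$. In cycle $k$ of the block, use the credit
\[
T_1^*+s+(1-\rho)\big(g(k)-g(k-1)\big)
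\]
at station~1 and $T^*$ elsewhere.

Write $g_m$ for the value of $g$ in the cycle of visit $m$. The resulting departure times satisfy $u_m(d)=u_m(d^0)+(1-\rho)g_m$, so $d\ge d^0$ by Lemma~\ref{l:comp}. The choice for a block depends only on the input up to $d^0_{m_0}+w$. Hence the strategy has window $w$.

As $d_n^0\le Cnr$, at most a quarter of the blocks are invisible in the long run, if $K_1$ is large. Every block contributes a non-negative amount, so Lemma~\ref{l:tent} and the strong law give, eventually,
\[
\sum_{m\le n}L_mM_m(d_m^0,d_m^0+g_m]\ge crn\sqrt s\,J^{3/4}.
\]
Put $t_m=d_m^0+g_m$, a spaced sequence. By Lemma~\ref{l:fl}(a), the integrals in \eqref{e:loc} between $d^0_m$ and $t_m$ add up to at most $Cnbs\sqrt r\le Crn\sqrt s$. Since $F_n(d^0)=o(n)$,
\begin{equation}\label{e:ideal}
F_n(t)\le-rn\sqrt s\,(cJ^{3/4}-C).
\end{equation}

It remains to replace $t$ by $d$. For large $n$, there are at most $\exp(2n/\sqrt b)$ possible sequences $(g_m)_{m\le n}$. For each deterministic one, $t$ and $d$ are spaced sequences of stopping times, and
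\[
u_m(t)-u_m(d)=\sum_{k=m-N+1}^m\Big(\rho_k(g_m-g_k)-M_k(d_k^0,d_k^0+g_k]\Big).
\]
Here $|g_m-g_k|\le s$. The variables $\sup_{y\le bs}|M_k(d^0_k,d^0_k+y]|$ are i.i.d.\ for each station, with mean at most $C\sqrt{bs}$. By the strong law and Lemma~\ref{l:fl}(b),(c), eventually $\|t-d\|_1\le Cns\sqrt b$ for all choices of $(g_m)$.

Apply Lemma~\ref{l:mart} with $\ell=3n/\sqrt b$ and take a union bound. Eventually $|F_n(d)-F_n(t)|\le Crn\sqrt s$ for all choices, including the random one used by the strategy. For large $J$, \eqref{e:ideal} and Lemma~\ref{l:price} now give
\begin{equation}\label{e:long}
\Gamma(w)\ge c\sqrt s\,J^{3/4}-C\big(1+s^2/r+\mu_1s/r\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}, second part]
Let $\Lambda$ exceed a large constant. Take the largest $J$ with $K^{2J}\le\min\{w/(K_1r),r^{1/8}\}$, so that $J\asymp\Lambda$. For a small constant $\kappa>0$, put $s=\kappa J^{3/2}$ in a balanced model and $s=\kappa r^{2/3}\sqrt J$ in an unbalanced one. Then $s\ge4\sqrt J$ and \eqref{e:cond} hold. In the two cases, \eqref{e:long} gives $\Gamma(w)\ge cJ^{3/2}-C$ and $\Gamma(w)\ge cr^{1/3}J-C$.
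\end{proof}

\section{The exact constant}\label{s:sharp}
Assume $\rho_1>\rho_c$. Since $\sum_iB_iI_i^*=2v^*P$ and $I_i^*>r$, at most one station has $B_i=v^*P/r$. By \eqref{e:kkt}, $\mu_j\ge cr$ and $T_j^*=0$ for $j\ge2$. As $T^*\ne0$, we have $T_1^*\ge cr$. Now $I_1^*=r+(\rho-\rho_1)P$ and $I_j^*=(1-\rho_j)P$, and minimising $v$ over the cycle time gives \eqref{e:PL}.

\begin{lem}\label{l:mod}
Fix $K$. Eventually, $|F_n(t)-F_n(t')|\le C_Knr^{5/4}\log r$ for all $t,t'\in[0,Knr]^n$ such that $\|t-t'\|_1\le Kn\sqrt r$ and consecutive entries of one station increase by at least $2r/3$.
\end{lem}
\begin{proof}
There are at most $\exp(Cn\log r)$ spaced integer sequences in $[0,Knr+1]^n$. By \eqref{e:loc} and Lemma~\ref{l:fl}(b),
\[
F_n(\lfloor t\rfloor)-Crn\log r\le F_n(t)\le F_n(\lfloor t\rfloor+1)+Crn\log r,
\]
and likewise for $t'$. Apply Lemma~\ref{l:mart} to all pairs of such integer sequences, with $\Delta=Cn\sqrt r$ and $\ell=Cn\log r$.
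\end{proof}

\paragraph{Linear relations.} Put $\delta_m=d_m-d_m^*$. A superscript $(j)$ denotes the subsequence for station $j$, indexed by the cycle $k$. Let $z$ act as the lag, $(zx)_k=x_{k-1}$, and put $\delta^{(0)}=z\delta^{(N)}$. From $d_m=d_{m-1}+r_m+T_m+X_m(d_{m-N},d_m]$ we get, outside the first cycle,
\[
q_j\,\delta^{(j)}=\delta^{(j-1)}+T^{(j)}-T_j^*+\zeta^{(j)},\qquad A^{(j)}=\delta^{(j-1)}-z\delta^{(j)} .
\]
A \emph{filter} is a real rational function of $z$ without poles in the closed unit disc. Its coefficients decay geometrically, so it acts boundedly on $\ell^1$ and $\ell^2$. All our filters depend only on the loads. Write $\approx$ for equality up to filters applied to $\zeta^{(1)},\dots,\zeta^{(N)},T^{(2)},\dots,T^{(N)}$, and up to a summable sequence caused by the first cycle.

For $j\ge2$ we have $\rho_j<1/2$, so $h_j=1/(q_2\cdots q_j)$ is a filter, and $\delta^{(j)}\approx h_j\delta^{(1)}$. Let $h_1=1$ and $y=(1-z)\delta^{(1)}$. With $f$ from \eqref{e:phi},
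\begin{equation}\label{e:lin}
\delta^{(j)}-\delta^{(1)}\approx\frac{h_j-1}{1-z}\,y,\qquad T^{(1)}-T_1^*\approx fy,\qquad A^{(j)}\approx g_jy,
\end{equation}
where $g_1=z(h_N-1)/(1-z)$ and $g_j=(1-\rho_j)h_j$ for $j\ge2$. These are filters because $h_j(1)=1$.

The function $1/f$ is a filter too. Indeed, $q_1q$ is the generating function of a distribution with mean $\rho$. Hence $(q_1q-z)/(1-z)$ equals $1$ minus a polynomial with non-negative coefficients of sum $\rho<1$.

On the unit circle, $1-|q_j|^2=\rho_j(1-\rho_j)|1-z|^2$. Thus
\[
\beta_j|g_j|^2|1-z|^2=|h_j|^2-|h_{j-1}|^2,\qquad j\ge2 .
\]
Summing gives $\frac12\sum_j\beta_j|g_j|^2=S$. In particular $S$ is continuous and positive, as $g_2$ has no zeros. The filters $U_j=\sqrt{\beta_j/(2a)}\,g_j/\theta$ satisfy $\sum_j|U_j|^2=1$ on the circle. So $U=(U_j)$ is an isometry from $\ell^2$ to $(\ell^2)^N$, and
\begin{equation}\label{e:iso}
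\widetilde A:=\Big(\sqrt{\beta_j/(2a)}\,A^{(j)}\Big)_{j\le N}\approx U\theta y .
\end{equation}

\paragraph{The Brownian limit.} Extend $M_1$ to a two-sided process. By Donsker's theorem, $r^{-1/3}M_1(r^{2/3}\,\cdot)$ converges to $\sigma_1B$. For fixed $a'>0$, Kolmogorov's inequality on dyadic intervals gives two uniform bounds. The function $L_1M_1(x)-a'x^2$ is positive at some $|x|\ge Kr^{2/3}$ with probability at most $CK^{-3}$. Its supremum exceeds $tr^{4/3}$ with probability at most $Ct^{-3/2}$. With Brownian scaling, it follows that
\begin{equation}\label{e:don}
\E\sup_{|x|\le h}\big(L_1M_1(x)-a'x^2\big)\sim\chi(\sigma_1L_1)^{4/3}(a')^{-1/3}.
\end{equation}
This holds if $h/r^{2/3}\to\infty$, and also for $h=Kr^{2/3}$ as first $r\to\infty$ and then $K\to\infty$.

Below, $\tau_k$ denotes the $k$-th departure from station~1.

\begin{proof}[Proof of Theorem~\ref{t:sharp}, first part]
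We bound the gain of an arbitrary strategy with window $w$. Again we work on $\{\bar V\le v^*\}$, where $d_n\le Cnr$. By \eqref{e:apr} and \eqref{e:quarter}, eventually $Q_n+W_n\le Cnr^{4/3}$. In particular $\|T^{(j)}\|_1\le Cnr^{1/3}$ for $j\ge2$.

The intervals defining the $\zeta_m$ of one station are disjoint. Boundedly many of them meet a cell $[lr,(l+1)r]$, on which $M_i$ oscillates by at most $2\xi_i(lr)$. So Lemma~\ref{l:fl}(a) gives $\|\zeta\|_1\le Cn\sqrt r$. Every error in $\approx$ therefore has $\ell^1$ norm at most $Cn\sqrt r$.

Put $x=\theta y$, and let $\Pi$ be truncation to the first $\nu$ cycles. Since $U^*U$ is the identity and $U$ is causal,
\[
\Pi x=U^*\Pi Ux+U^*(1-\Pi)U\Pi x .
\]
Regularity gives $x_k=o(k)$. By geometric decay of the coefficients, the last term has $\ell^1$ norm $o(n)$. Set $x'=\Pi U^*\Pi\widetilde A$ and $x''=\Pi x-x'$. By \eqref{e:iso},
\begin{equation}\label{e:split}
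a\|x'\|_2^2\le Q_n\le Cnr^{4/3},\qquad\|x''\|_1\le Cn\sqrt r .
\end{equation}
In particular $\|y\|_1\le Cnr^{2/3}$, so that $d_n=\nu(P+O(r^{2/3}))$.

Let $\kappa=\rho_2/8$. We may assume $w\le\kappa r$. Denote by $[\,\cdot\,]$ the projection onto $[-\kappa r,\kappa r]$. Ignoring the first cycle, define a sequence $t$ by
\begin{align*}
t^{(1)}_k&=\alpha_k:=\tau_{k-1}+P+[y_k-x_k],\\
t_k^{(j)}&=\tau_k+d_j^*-d_1^*+\Big[\Big(\frac{h_j-1}{1-z}\,y\Big)_k\Big],\qquad j\ge2 .
\end{align*}
As $\theta(0)=1$, the time $\alpha_k-\kappa r$ is a function of $\tau_1,\dots,\tau_{k-1}$, and it is at least $\tau_{k-1}+w$. Similarly, $t_k^{(j)}$ is a function of $\tau_1,\dots,\tau_k$. It is at least $\tau_k+w$, because $d_j^*-d_1^*\ge\rho_2r$. All these are therefore stopping times, and $t$ is spaced. Hence $F_n(t)=o(n)$.

Let $t'$ arise from $t$ by replacing $\alpha_k$ with $\alpha_k+[x_k']$. Its gaps at each station are at least $r-4\kappa r\ge2r/3$. For real numbers $v',v''$,
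\[
\big|v'+v''-[v'+v'']\big|\le|v''|+(v')^2/(\kappa r).
\]
Each projected sequence is $x'$ or a filter applied to $x'+x''$. Since $\tau_k=\tau_{k-1}+P+y_k$, \eqref{e:lin} and \eqref{e:split} give $\|d-t'\|_1\le Cn\sqrt r$.

Compare $d$ with $t'$ by Lemma~\ref{l:mod}, and $t'$ with $t$ by \eqref{e:loc}. The integrals in \eqref{e:loc} add up to at most $2\sum_k|x'_k|\xi_1(\alpha_k-\kappa r)\le Cnr^{7/6}$. We obtain
\begin{multline*}
(1-\gamma)Q_n+F_n(d)\ge-Cnr^{5/4}\log r\\
-\sum_{k=2}^\nu\ \sup_{|v|\le\kappa r}\Big(L_1\big(M_1(\alpha_k+v)-M_1(\alpha_k)\big)-(1-\gamma)av^2\Big).
\end{multline*}
The intervals $[\alpha_k-\kappa r,\alpha_k+\kappa r]$ are disjoint and start at stopping times. So the suprema are i.i.d., with a law that does not depend on the strategy. The strong law, \eqref{e:don} and Proposition~\ref{p:cost} give
\[
\rho\Gamma(w)\le(1+o(1))\frac{\chi(\sigma_1L_1)^{4/3}}{P\,((1-\gamma)a)^{1/3}}\qquad(r\to\infty).
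\]
Now let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}, second part]
Consider the parabola rule with $h=Kr^{2/3}$ and its own variables $\alpha_k,x_k$. Constants may depend on $K$. For large $r$, its credits are positive in step~1 and non-negative in step~3, and $2h\le w$. The $\alpha_k-h$ are stopping times at least $r$ apart, so the maxima in step~2 are i.i.d.

By construction, $T^{(1)}-T_1^*=(f/\theta)x$. Hence Lemma~\ref{l:price} applies with $s=Ch$. It gives $\sum_{m\le n}(P_m-P)^2\le Cnr^{4/3}$ and $d_n=\nu(P+O(r^{2/3}))$. Inequality \eqref{e:zeta} and Lemma~\ref{l:fl}(a) hold for arbitrarily small $\eps$. Therefore $\limsup_n\|\zeta\|_2^2/n=o(r^{4/3})$ as $r\to\infty$.

Since $1/f$ is a filter, \eqref{e:lin} gives $\theta y\approx x$. By \eqref{e:iso}, eventually
\[
Q_n\le a\sum_{k\le\nu}x_k^2+n\cdot o(r^{4/3}).
\]
Step~3 of the rule implies
\[
(1-\rho_1)(\tau_k-\alpha_k-x_k)=M_1(\alpha_k-h,\tau_k].
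\]
So $|\tau_k-\alpha_k-x_k|\le C\xi_1(\alpha_k-h)$, and these errors add up to at most $Cn\sqrt r$. By Lemma~\ref{l:mod} we may replace $\tau_k$ by $\alpha_k+x_k$ in $F_n(d)$, and then apply \eqref{e:loc}. The terms $Z_1(\alpha_k)$ add up to $o(n)$. So do the terms of the other stations, because the credits depend on $X_1$ alone. Thus
\begin{multline*}
(1+\gamma)Q_n+F_n(d)\le\gamma ah^2\nu+n\cdot o(r^{4/3})\\
-\sum_{k\le\nu}\ \max_{|v|\le h}\Big(L_1\big(M_1(\alpha_k+v)-M_1(\alpha_k)\big)-av^2\Big).
\end{multline*}
Here $W_n=0$. Apply the strong law and Proposition~\ref{p:cost}. Then let $r\to\infty$, $\gamma\to0$ and $K\to\infty$, in this order. By \eqref{e:don}, the gain of the rule matches the bound from the first part.
\end{proof}

\section{Outlook}\label{s:out}
Outside the range of Theorem~\ref{t:sharp}, we have found the order of the gain but not its constant. For $w=\infty$ and $\rho_1>\rho_c$, we expect $\Gamma(\infty)/(r^{1/3}\log r)$ to converge to a limit involving the constant of \cite{OPW}. The value of the bounded gain at $w=0$ is not determined here.

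Our constants are not uniform as $\rho\to1$ or $\rho_1\to\rho_c$, and the transition between the two regimes remains to be described. Random switchover times need a different benchmark, since the server can then also profit by reacting to them. Finally, the visit order was fixed throughout, and a server that chooses its route may gain more from a forecast.

\end{document}
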